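# First-stage R² limits how fast a normal external anchor can correct publication selection

Claude

*Autonomous unpublished manuscript*

**One-sentence summary:** In a linear model with a normal anchor, a common standard error, and sub-Gaussian heterogeneity of unknown shape, unknown selection on the reported effect can be corrected at the root-$K$ rate when the first-stage $R^2$ exceeds one half, and only at an explicit slower power of $K$ when it falls below.

---

**Abstract.** Reference-anchored meta-analysis corrects publication selection by means of an external distribution for the control-arm mean. We determine how accurate any such correction can be when the random effects need not be normal. We assume a known normal anchor, linear effect modification, a common known standard error, and independent heterogeneity with a known sub-Gaussian tail scale. Selection is an arbitrary function of the reported effect, with overall publication rate bounded away from zero. With $K$ published trials the minimax error is $K^{-\kappa+o(1)}$, and we give $\kappa$ in closed form in terms of the first-stage $R^2$ and the heterogeneity fraction $I^2$, both defined through the tail scale. Root-$K$ estimation is possible for $R^2>1/2$ and impossible for $R^2<1/2$. A weighted regression comes arbitrarily close to the exponent $\kappa$ without knowing the slope or the selection function. The lower bound holds even when both are known, together with the exact publication rate. For monotone selection the threshold is still one half; below it we bound the exponent from both sides but do not determine it.

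## Introduction

Dan, Nakano and Hoshino (*1*) propose using each trial's control-arm mean as a shadow instrument for publication selection. The instrument is related to the reported effect and has no direct bearing on publication, and its distribution before selection comes from an external reference. Their estimator assumes normal random effects and probit selection, and they report a root-$K$ rate for that model. They also indicate that identification extends to nonparametric outcome models. A first-stage $F$ statistic decides whether a literature is suitable.

How much of the parametric structure can be removed without losing accuracy? The probit link can go at no cost in rate. Under joint normality, the regression of the instrument on the effect is linear and unaffected by selection, a fact long used in missing-data analysis (*2*). The point where that line crosses the reference mean is the target effect. Normality of the random effects is harder to give up, because it describes the very trials that selection removes.

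Here we compute the exact cost, at the level of the rate exponent, of replacing normality by a sub-Gaussian tail bound. We keep the linear outcome model and the normal anchor. We give all trials the same standard error, which removes funnel information and isolates what the anchor contributes. Work on inverse-density weighting shows that relative tail thickness can make estimation slower than root-$K$ (*3*, *4*). Meta-analysis has an additional feature: normal sampling error makes the outcome density an entire function, so rarely published outcomes can be partly extrapolated from common ones. Our exponent measures how far that extrapolation can go.

# Results

## The best attainable exponent has a closed form

A completed trial has a standardized control-arm mean $Z$ and reports
$$Y=\beta Z+\theta+se. \tag{1}$$
Here $Z$ and $e$ are standard normal, $\theta$ has an unknown law $G$, the three are independent, and $\beta\ne0$. The trial is published with unknown probability $\pi(Y)$. We observe $K$ published pairs $(Y_k,Z_k)$. The target is $\Delta^*=\mathbb E\theta$, the mean effect in the reference population.

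We assume that $G$ has sub-Gaussian tails of scale $\tau$ and that the publication rate is bounded away from zero (M1). Put
$$\sigma^2=\tau^2+s^2,\qquad \rho^2=\frac{\beta^2}{\beta^2+\sigma^2},\qquad I^2=\frac{\tau^2}{\sigma^2}.$$
When $G$ is normal with variance $\tau^2$, these last two quantities are the first-stage $R^2$ and the residual heterogeneity fraction among *completed* trials.

The minimax error for $\Delta^*$ is $K^{-\kappa+o(1)}$ (Theorem 1). If $\rho^2\ge1/2$, then $\kappa=1/2$. If $\rho^2<1/2$, then
$$\boxed{\ \kappa=\frac12\left[1-\frac{\operatorname{artanh}\{(1-2\rho^2)q\}}{\operatorname{artanh}q}\right],\qquad q^2=\frac{1-I^2}{1-I^2+2\rho^2I^2}.\ } \tag{2}$$
In this range $\rho^2<\kappa<1/2$, by strict convexity of artanh on $(0,1)$. The exponent tends to $1/2$ as heterogeneity vanishes. As heterogeneity comes to dominate sampling error, it tends to the first-stage $R^2$ itself.

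## A reweighted reverse regression attains the exponent

Weight each published trial by $1/\phi(Z)$, the reciprocal of the anchor density. The weighted regression of $Z$ on $Y$ is then exactly $(Y-\Delta^*)/\beta$, for every $G$ and $\pi$. Fitted on a bounded window of reported effects, it gives a root-$K$ estimator when $\rho^2>1/2$.

Below one half these weights can have infinite variance. Trimming them and balancing the bias and variance bounds gives the exponent $\rho^2$. We instead multiply them by an oscillating taper built from Hermite polynomials (M3). The oscillations cancel against the smooth outcome density, which raises the exponent to $\kappa$, up to an arbitrarily small loss.

## Undetectable departures from normality rule out anything faster

Suppose that $\rho^2<1/2$ and that $\pi$ decays faster than every Gaussian in both tails. One example is the quadratic probit of (*1*) with a negative quadratic coefficient. We construct random-effects laws whose density ratio to the normal law tends to one uniformly. They have exactly the same publication rate as the normal law, and no test can asymptotically tell them from it. Their target effect nevertheless differs by at least $K^{-\kappa-\epsilon}$, for any fixed $\epsilon>0$ (Theorem 2).

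A perfect registry and full knowledge of the selection function therefore cannot improve the worst-case exponent. An interval that shrinks to the truth at the root-$K$ rate under normality has coverage tending to zero at these alternatives.

## The threshold survives monotone selection

If $\pi$ must be nondecreasing, root-$K$ estimation is still impossible for $\rho^2<1/2$. A simple publication cutoff restricts the exponent to at most
$$\bar\kappa=\tfrac12-I^2\left(\tfrac12-\rho^2\right). \tag{3}$$
The monotone problem thus lies between $\kappa$ and $\bar\kappa$, and both tend to $\rho^2$ as $I^2\to1$ (Table 1). For the linear probit $\Phi(\gamma_0+\gamma_1Y/s)$ with $\gamma_1>0$, root-$K$ estimation over our class of laws $G$ is impossible whenever $\beta^2+s^2/\gamma_1^2<\sigma^2$. This holds even if $\gamma_0$ and $\gamma_1$ are known.

**Table 1. Rate exponents from (2) and (3).** The parametric exponent is 0.5.

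| $\rho^2$ | $I^2$ | Exact exponent $\kappa$, arbitrary selection | Ceiling $\bar\kappa$, monotone selection |
|---|---|---|---|
| 0.05 | 0.5 | 0.156 | 0.275 |
| 0.05 | 0.9 | 0.075 | 0.095 |
| 0.20 | 0.5 | 0.274 | 0.350 |
| 0.20 | 0.9 | 0.216 | 0.230 |
| 0.40 | 0.5 | 0.422 | 0.450 |
| 0.40 | 0.9 | 0.404 | 0.410 |

## Discussion

A large first-stage $F$ shows that the instrument is relevant. It does not show that the correction can dispense with normality, because $F$ grows with $K$ while $\rho^2$ stays fixed. Converting the statistics in (*1*) by $F/(F+K-2)$ gives about 0.45 for antidepressants, 0.30 for insomnia, and 0.04 for diabetes. These figures come from published trials with unequal standard errors, so they are only a rough guide to $\rho^2$. Our results do not contradict the parametric rate in (*1*). They identify when that rate depends on the normal shape of the heterogeneity.

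The closest earlier work concerns special regressors. Khan and Lewbel (*3*) use inverse-density weights for root-$n$ estimation in truncated regression, and our untapered weights adapt their idea. Khan and Tamer (*4*) show that rates for inverse weighting depend on relative tails, and Tan and Zhang (*5*) give tail restrictions that restore the root-$n$ rate in binary response models. The existence of a tail threshold is thus expected. To our knowledge, what is new is the exact exponent (2), its improvement on the trimming bound, and its attainment with an arbitrary unknown selection function and an unknown slope.

Our pairing of a two-point bound with a bias–variance construction follows Donoho and Liu (*6*) and Polyanskiy and Wu (*7*). The latter find similar elbows in species problems. Their duality theorem concerns affine functionals observed through a known kernel, whereas the selection mechanism here is unknown. The Hermite calculations use the Bargmann transform (*8*), and the choice of basis was guided by the double orthogonality relations of van Eijndhoven and Meyers (*9*). Faridani (*10*) uses a spectral cutoff for a different meta-analytic target under parametric selection.

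In the shadow-variable literature, Li, Miao and Tchetgen Tchetgen (*11*) give a necessary condition for root-$n$ estimation when the instrument is also observed for nonrespondents. Bücker (*12*) studies relevance that drifts to zero. The slow rates here occur at fixed relevance.

Several limits remain. We do not determine the monotone exponent below one half. We also leave subpolynomial factors open, including whether the exact root-$K$ rate holds at $\rho^2=1/2$. The slow-rate bounds need a publication probability that tends to zero in at least one tail. The tapered estimator needs the tail scale $\tau$, and its guarantee is asymptotic. Unequal standard errors can supply further information under additional assumptions (*13*), which we do not study.

# Supplementary Materials

# Materials and Methods

## M1. Model and minimax error

Fix known constants $s,\tau>0$, $L\ge1$ and $p_0\in(0,1)$. A subscript on the centered normal density $\phi$ denotes its variance, and $\phi=\phi_1$.

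**Assumption 1 (anchor and exclusion).** Model (1) holds, and the publication indicator $R$ satisfies $\Pr(R=1\mid Z,\theta,e)=\pi(Y)$ for a measurable $\pi:\mathbb R\to[0,1]$.

**Assumption 2 (tails).** For all real $t$,
$$\int e^{t\theta}\,dG(\theta)\le\exp\{L(1+|t|)+\tau^2t^2/2\}.$$

**Assumption 3 (publication rate).** $\Omega=\Pr(R=1)\ge p_0$.

Let $\mathcal M_\beta$ be the set of pairs $(G,\pi)$ satisfying these assumptions at slope $\beta$. With $f=G*\phi_{s^2}$, the data are $K$ independent draws from the density
$$\Omega^{-1}\pi(y)\,\phi(z)\,f(y-\beta z). \tag{M1}$$
The minimax error $r_K$ is the infimum of all $r$ for which some estimator satisfies
$$\sup_{\mathcal M_\beta}\Pr(|\hat\Delta-\Delta^*|>r)\le1/4.$$
Define $r_K^\uparrow$ in the same way with $\pi$ restricted to be nondecreasing.

## M2. Statements

**Theorem 1 (minimax exponent).** Let $\beta\neq0$. Let $\kappa$ be given by (2) if $\rho^2<1/2$, and let $\kappa=1/2$ otherwise. Then $r_K=K^{-\kappa+o(1)}$. Moreover:

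(a) Let $B\subset\mathbb R\setminus\{0\}$ be compact and let $\epsilon>0$. There is an estimator, depending only on $(s,\tau,L,p_0,B,\epsilon)$, whose error for each $\beta\in B$ is $O_P(K^{-\kappa+\epsilon})$ uniformly over $\mathcal M_\beta$.

(b) If $\rho^2>1/2$, then $r_K\asymp K^{-1/2}$, and untapered weights attain this rate.

**Theorem 2 (lower bounds next to the normal model).** Fix $\beta\ne0$ and a selection function $\pi$ that is not almost everywhere zero. Suppose one of the following holds.

(a) We have $\rho^2<1/2$, and $\sup_y\pi(y)e^{y^2/(2w)}<\infty$ for every $w>0$. In this case put $\alpha=\kappa$.

(b) For some $w_0\ge0$ with $\beta^2+w_0<\sigma^2$, we have $\sup_{y\le0}\pi(y)e^{y^2/(2w)}<\infty$ for every $w>w_0$. In this case put
$$\alpha=\frac12-I^2\left(\frac12-\frac{\beta^2+w_0}{\beta^2+w_0+\sigma^2}\right).$$

Let $G_0=N(0,\tau^2)$ and $\epsilon>0$. For all large $K$ there are laws $G_K$ such that, with this same $\beta$ and $\pi$:

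1. $dG_K/dG_0\to1$ uniformly on $\mathbb R$;
2. $G_K$ and $G_0$ give exactly the same publication rate;
3. the total variation distance between the two laws of the published sample tends to zero;
4. the mean of $G_K$ is at least $K^{-\alpha-\epsilon}$.

Case (b) covers a cutoff $\pi=1\{y\ge y_0\}$, with $w_0=0$. It also covers the increasing linear probit, with $w_0=s^2/\gamma_1^2$.

**Corollary 1 (monotone selection).** If $\rho^2>1/2$, then $r_K^\uparrow\asymp K^{-1/2}$. If $0<\rho^2<1/2$, then
$$K^{-\bar\kappa-o(1)}\le r_K^\uparrow\le K^{-\kappa+o(1)}.$$

**Corollary 2 (intervals).** In either case of Theorem 2, take $\epsilon<1/2-\alpha$. An interval whose endpoints are $O_P(K^{-1/2})$ under $G_0$ has coverage tending to zero under $G_K$. An interval with asymptotic coverage at least 0.95 under both has length at least $K^{-\alpha-\epsilon}$ with probability at least $0.9-o(1)$ under $G_0$.

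## M3. Estimation

**The regression.** Using Assumption 2, choose $M$ so that $\Pr(|Y|>M)\le p_0/2$ before selection, for all $\beta\in B$ and all admissible $G$. For a taper $\psi:\mathbb R\to\mathbb R$, which may take negative values, define
$$\hat m_{ij}=\frac1K\sum_{k=1}^K1\{|Y_k|\le M\}\,Y_k^iZ_k^j\,\frac{\psi(Z_k)}{\phi(Z_k)}$$
and
$$\hat\beta_\psi=\frac{\hat m_{00}\hat m_{20}-\hat m_{10}^2}{\hat m_{00}\hat m_{11}-\hat m_{10}\hat m_{01}},\qquad 
\hat\Delta_\psi=\frac{\hat m_{10}-\hat\beta_\psi\hat m_{01}}{\hat m_{00}}. \tag{M2}$$
Set both to zero if a denominator vanishes.

**The constants.** For $a\ge1$ and $0<b<a$, put $d=(1-1/a)/4$. Define $\omega>0$ and $q\in(0,1)$ by
$$q\omega=d+\frac1{2a},\qquad \frac\omega q=d+\frac1{2b}. \tag{M3}$$
Set
$$c=\omega-d,\qquad \Gamma=\frac{\omega+d}{\omega-d},\qquad \Lambda=\frac{1+q}{1-q},\qquad 
\kappa(a,b)=\frac12\left(1-\frac{\log\Gamma}{\log\Lambda}\right).$$
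Then $1/(2a)<c<1/(2b)$. Since $0\le d<q\omega$, we have $1\le\Gamma<\Lambda$. The function $\kappa(a,b)$ is continuous, and it equals $1/2$ exactly when $a=1$. From (M3),
$$\frac d\omega=q\,\frac{a-1}{a+1},\qquad q^2=\frac{a+1}{a-1+2a/b}.$$
Put $a_\beta=\max(1,\sigma^2/\beta^2)$ and $b_\beta=s^2/\beta^2$. When $\rho^2<1/2$ we have $\rho^2=1/(a_\beta+1)$ and $I^2=1-b_\beta/a_\beta$. Hence $\kappa(a_\beta,b_\beta)$ is the exponent $\kappa$ of Theorem 1 in all cases.

**The taper.** Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials and let $N=\lceil\log K/\log\Lambda\rceil$. Define
$$\psi_{a,b}(z)=\sqrt{1+\Gamma}\;e^{-(\omega+d)z^2}\sum_{0\le l\le N/2}\frac{\Gamma^l}{2^l\,l!}\,\mathrm{He}_{2l}(2\sqrt\omega\,z). \tag{M4}$$
The estimator is (M2) with this taper. A pilot estimate of $\beta$ selects $(a,b)$ near $(a_\beta,b_\beta)$, as specified in S2.

# Supplementary Text

Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on fixed parameters, but not on $K$ or the Hermite index $j$. In S2 it does not depend on $(G,\pi)\in\mathcal M_\beta$.

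## S1. One Hermite basis serves both bounds

**Setup.** Fix $(a,b)$ as in M3. Define real functions $g_j$ by
$$\mathcal G(t,z)=C_0\exp\{-cz^2+2\sqrt\omega\,tz-t^2/2\}=\sum_{j\ge0}g_j(z)\frac{t^j}{\sqrt{j!}},$$
where $C_0^{-2}=\int e^{-2\omega z^2}dz$. Thus $g_j=C_0e^{-cz^2}\mathrm{He}_j(2\sqrt\omega z)/\sqrt{j!}$. Since $c+d=\omega$, the $g_j$ form a complete orthonormal system for the inner product
$$\langle v,\tilde v\rangle=\int v(z)\tilde v(z)e^{-2dz^2}dz.$$

We use one coefficient bound three times. If $H(t)=\sum_jH_jt^j/\sqrt{j!}$ is entire and $\lambda>0$, then
$$|H(t)|\le Ae^{\lambda|t|^2/2}\ \text{ on }\mathbb C\quad\Longrightarrow\quad |H_j|\le CA(j+1)^{1/4}\lambda^{j/2}. \tag{S1}$$
This follows from Cauchy's formula on $|t|^2=j/\lambda$ and the inequality $j!\le e\sqrt j\,(j/e)^j$; the case $j=0$ is immediate. If $H$ also depends on a real variable, we may take the $L^1$ norm or a weighted supremum norm inside Cauchy's formula. So (S1) holds for those norms too.

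**Lemma S1.**

(i) We have $\int|g_j|\le C(j+1)^{1/4}\Gamma^{j/2}$. For odd $j$, $\int g_j=0$ and $\int zg_j(z)\,dz\ge C^{-1}\Gamma^{j/2}$.

(ii) Let $v$ be entire and real on $\mathbb R$, with
$$|v(x+i\xi)|\le A\exp\left\{-\frac{x^2}{2a}+\frac{\xi^2}{2b}\right\}\qquad(x,\xi\in\mathbb R). \tag{S2}$$
Then $|\langle v,g_j\rangle|\le CA(j+1)^{1/4}\Lambda^{-j/2}$.

(iii) There are real functions $h_j$ with $g_j=h_j*\phi_b$ and $|h_j|\le C(j+1)^{1/4}\Lambda^{j/2}\phi_{a-b}$.

*Proof.* Write $t=t_1+it_2$, $V=1/(2c)\in(b,a)$ and $\mu=\sqrt\omega/c$. Since $2\omega/c-1=\Gamma$, completing the square gives, for a constant $C_1>0$,
$$\mathcal G(t,z)=C_1e^{\Gamma t^2/2}\phi_V(z-\mu t). \tag{S3}$$

(i) Direct integration gives
$$\int|\mathcal G(t,z)|\,dz=C_1e^{(\Gamma t_1^2+t_2^2)/2}\le C_1e^{\Gamma|t|^2/2},$$
and (S1) proves the first claim. For $j=2l+1$ the function $g_j$ is odd, so its integral vanishes. By (S3), $\int z\,\mathcal G\,dz=C_1\mu te^{\Gamma t^2/2}$. Comparing coefficients,
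$$\int zg_j\,dz=C_1\mu\,\Gamma^l\frac{\sqrt{(2l+1)!}}{2^l\,l!}\ge C_1\mu\,\Gamma^l,$$
because $(2l+1)\binom{2l}{l}\ge4^l$.

(ii) The entire function $H(t)=\int v(z)\mathcal G(t,z)e^{-2dz^2}dz$ has coefficients $H_j=\langle v,g_j\rangle$. The integrand has Gaussian decay in every horizontal strip, so we may integrate along $z=x+i\xi$ for any fixed $\xi$. By (M3) and (S2), its modulus there is at most
$$CA\exp\left\{-\omega(1+q)x^2+\omega(1+1/q)\xi^2+2\sqrt\omega\,(t_1x-t_2\xi)-\frac{t_1^2-t_2^2}{2}\right\}.$$
Choose $\xi=qt_2/\{\sqrt\omega(1+q)\}$ and integrate over $x$. This gives
$$|H(t)|\le CA\exp\left\{\frac{t_1^2-qt_2^2}{1+q}-\frac{t_1^2-t_2^2}{2}\right\}=CA\,e^{|t|^2/(2\Lambda)}.$$
Now apply (S1).

(iii) Define $h_j$ by
$$\mathcal H(t,\theta)=C_1e^{\Gamma t^2/2}\phi_{V-b}(\theta-\mu t)=\sum_jh_j(\theta)\frac{t^j}{\sqrt{j!}}.$$
By (S3), $\mathcal H(t,\cdot)*\phi_b=\mathcal G(t,\cdot)$, so $h_j*\phi_b=g_j$. Maximizing a quadratic in $\theta$ yields
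$$\sup_\theta\frac{|\mathcal H(t,\theta)|}{\phi_{a-b}(\theta)}
=C\exp\left\{\frac{t_1^2}{2}\left(\frac{\mu^2}{a-V}+\Gamma\right)+\frac{t_2^2}{2}\left(\frac{\mu^2}{V-b}-\Gamma\right)\right\}.$$
By (M3),
$$\frac{\mu^2}{a-V}=\frac{2(q\omega-d)}{c(1-q)}=\Lambda-\Gamma,\qquad 
\frac{\mu^2}{V-b}=\frac{2(\omega-qd)}{c(1-q)}=\Lambda+\Gamma.$$
The supremum therefore equals $Ce^{\Lambda|t|^2/2}$, and (S1) applies. □

**Lemma S2 (bias and variance of the taper).** For $v$ as in Lemma S1(ii) and $K\ge2$,
$$\left(\int(\psi_{a,b}-1)v\right)^2+\frac1K\int\frac{\psi_{a,b}^2\,|v|}{\phi}\le C(A+A^2)\,K^{-2\kappa(a,b)}\log K.$$

*Proof.* Put $\ell_j=\int g_j$. By (S3), $\sum_j\ell_jt^j/\sqrt{j!}=C_1e^{\Gamma t^2/2}$. Also $C_0C_1=\sqrt{2\omega/c}=\sqrt{1+\Gamma}$. Hence (M4) can be written as
$$\psi_{a,b}(z)=e^{-2dz^2}\sum_{j\le N}\ell_jg_j(z).$$

By Lemma S1(i, ii) and $\Gamma<\Lambda$, the orthogonal expansion $v=\sum_j\langle v,g_j\rangle g_j$ also converges absolutely in $L^1(\mathbb R)$. Thus $\int v=\sum_j\ell_j\langle v,g_j\rangle$, while $\int\psi_{a,b}v$ is the same sum over $j\le N$. It follows that
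$$\left|\int(\psi_{a,b}-1)v\right|\le CA\sum_{j>N}(j+1)^{1/2}(\Gamma/\Lambda)^{j/2}\le CA\,N^{1/2}(\Gamma/\Lambda)^{N/2}.$$

On the real line $|v|/\phi\le CAe^{2dz^2}$. Orthonormality then gives
$$\int\frac{\psi_{a,b}^2|v|}{\phi}\le CA\sum_{j\le N}\ell_j^2\le CA\,N^{1/2}\Gamma^N.$$
Finally, $\Lambda^N\asymp K$ and $\Gamma^N\asymp K^{1-2\kappa(a,b)}$. □

## S2. Proof of the upper bounds in Theorem 1

Put $v_y(z)=f(y-\beta z)$. For a taper $\psi$, define
$$\mathcal E_K(\psi)^2=\sup_{G,\ |y|\le M,\ j\in\{0,1\}}\left\{\left(\int(\psi-1)z^jv_y\,dz\right)^2+\frac1K\int\frac{\psi^2z^{2j}v_y}{\phi}\,dz\right\},$$
where $G$ ranges over the laws satisfying Assumption 2.

**Lemma S3 (selection cancels).** For any sequence of nonrandom tapers with $\mathcal E_K(\psi)\to0$, both $\hat\beta_\psi-\beta$ and $\hat\Delta_\psi-\Delta^*$ are $O_P(\mathcal E_K(\psi))$, uniformly over $\mathcal M_\beta$.

*Proof.* Let
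$$P_i=\int_{-M}^My^i\pi(y)\,dy,\qquad m_{ij}=\frac1\Omega\int_{-M}^My^i\pi(y)\int z^jv_y(z)\,dz\,dy.$$
By (M1) and $\Omega\ge p_0$, each of the five moments in (M2) satisfies $\mathbb E(\hat m_{ij}-m_{ij})^2\le C\mathcal E_K(\psi)^2$.

The density $f$ has mean $\Delta^*$. Substituting $u=y-\beta z$ gives
$$m_{i0}=\frac{P_i}{\Omega|\beta|},\qquad m_{i1}=\frac{m_{i+1,0}-\Delta^*m_{i0}}{\beta}.$$
So (M2), evaluated at the $m_{ij}$, returns exactly $(\beta,\Delta^*)$. Its denominators at that point are $(P_0P_2-P_1^2)/(\Omega^2\beta^3)$ and $P_0/(\Omega|\beta|)$.

These denominators are uniformly bounded away from zero. Before selection the density of $Y$ is at most $1/s$, and $\Pr(R=1,|Y|\le M)\ge p_0/2$. Hence $P_0\ge sp_0/2$. The density $\pi/P_0$ on $[-M,M]$ is bounded by $1/P_0$, so its variance is at least that of a uniform law on an interval of length $P_0$. This gives $P_0P_2-P_1^2\ge P_0^4/12$.

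Assumption 2 bounds $|\Delta^*|$, so the $m_{ij}$ are uniformly bounded. The map (M2) is therefore Lipschitz near $(m_{ij})$, with uniform radius and constant. Chebyshev's inequality completes the proof. □

**Growth of the outcome density.** For real $u$ and $t$ we have $-u^2/(2s^2)\le s^2t^2/2-tu$. Take $u=x-\theta$ and $t=x/\sigma^2$, and integrate using Assumption 2. Since $|\phi_{s^2}(u+i\xi)|=e^{\xi^2/(2s^2)}\phi_{s^2}(u)$, the entire function $f$ satisfies
$$|f(x+i\xi)|\le C\exp\left\{\frac{L|x|}{\sigma^2}-\frac{x^2}{2\sigma^2}+\frac{\xi^2}{2s^2}\right\}.$$
Now fix any $a>\sigma^2/\beta^2$ and $0<b<s^2/\beta^2$. The strict inequalities absorb linear terms and polynomial factors. Hence $z^jv_y(z)$ satisfies (S2) with a single constant $A$, for all $j\le2$, $|y|\le M$ and admissible $G$.

**Untapered weights.** If $\rho^2>1/2$, the preceding growth bound holds with some $a<1$. Then $\int z^{2j}v_y/\phi\le C$ for $j\le1$, so $\mathcal E_K(1)\le CK^{-1/2}$. Lemma S3 gives the upper bound in Theorem 1(b).

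**A pilot estimate.** For $\psi=1\{|z|\le T\}$ with $T\ge1$, and any $a>a_\beta$, the growth bound gives
$$\mathcal E_K(\psi)^2\le C\left\{e^{-T^2/a}+K^{-1}Te^{(1-1/a)T^2/2}\right\}.$$
Balancing the two terms gives the exponent $1/(a+1)$, which approaches the trimming exponent $\rho^2$ when $\rho^2<1/2$. For the pilot we simply take $T^2=\log K$. Both terms then vanish, so the resulting slope estimate $\tilde\beta$ is consistent uniformly over $\mathcal M_\beta$.

**The final estimate.** By continuity and compactness we can choose $\eta\in(0,1)$, and then $\delta>0$, with the following property. Whenever $\beta,\beta'\in B$ and $|\beta-\beta'|\le2\delta$, the pair $a=(1+\eta)a_{\beta'}$, $b=(1-\eta)b_{\beta'}$ satisfies
$$a>a_\beta,\qquad b<b_\beta,\qquad \kappa(a,b)\ge\kappa(a_\beta,b_\beta)-\epsilon/2.$$
Fix a finite $\delta$-net in $B$. Let $\beta'$ be the net point nearest to $\tilde\beta$, and report $\hat\Delta_{\psi_{a,b}}$ for the corresponding pair.

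With probability tending uniformly to one, $|\tilde\beta-\beta|\le\delta/2$, and then $|\beta'-\beta|\le2\delta$. For each fixed net point within $2\delta$ of $\beta$, Lemmas S2 and S3 give an error of $O_P(K^{-\kappa+\epsilon})$. A union bound over the finitely many net points proves Theorem 1(a). Since $\epsilon$ is arbitrary, $r_K\le K^{-\kappa+o(1)}$. □

## S3. Proof of Theorem 2

**Setup.** Let $\varpi=\pi*\phi_{\beta^2}$, so that $\varpi(u)$ is the publication probability given $\theta+se=u$. For a perturbation $h$ of the random-effects density, define the seminorm
$$D(h)^2=\int\frac{(h*\phi_{s^2})^2\,\varpi}{\phi_{\sigma^2}}.$$

**Lemma S4 (matching the publication rate).** Suppose that $\pi$ is not almost everywhere constant. Let $h^{(K)}$ be real functions with
$$\int h^{(K)}=0,\qquad \sup\frac{|h^{(K)}|}{\phi_{\tau^2}}\to0,\qquad K\,D(h^{(K)})^2\to0.$$
Then there are laws $G_K$ with properties 1–3 of Theorem 2 and with mean $\int\theta h^{(K)}d\theta+o(K^{-1/2})$.

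*Proof.* The publication probability given $\theta$ is $\bar\pi=\varpi*\phi_{s^2}$. It is continuous, and it is nonconstant because Gaussian convolution is injective on bounded functions. So there is a bounded, compactly supported $h^\circ$ with $\int h^\circ=0$ and $\int h^\circ\bar\pi=1$. Since $|h^\circ|\le C\phi_{\tau^2}$, we have $D(h^\circ)<\infty$.

Put
$$\delta_K=\int h^{(K)}\bar\pi=\int(h^{(K)}*\phi_{s^2})\,\varpi.$$
By Cauchy–Schwarz, $|\delta_K|\le D(h^{(K)})=o(K^{-1/2})$. Let $G_K$ have density $\phi_{\tau^2}+h^{(K)}-\delta_Kh^\circ$. For large $K$ this is a probability density with properties 1 and 2 and the stated mean.

The two publication rates share a value $\Omega>0$. By (M1), the chi-squared divergence of one published observation under $G_K$ from its law under $G_0$ is
$$\Omega^{-1}D(h^{(K)}-\delta_Kh^\circ)^2=o(1/K).$$
For $K$ observations it is $\{1+o(1/K)\}^K-1\to0$, which implies property 3. □

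In both cases of Theorem 2, $\pi$ is nonzero and tends to zero at $-\infty$, so Lemma S4 applies. Take $w>0$ in case (a) and $w>w_0$ in case (b), with $\beta^2+w<\sigma^2$. Convolving the assumed bound on $\pi$ gives
$$\varpi(u)\le C\exp\left\{-\frac{u^2}{2(\beta^2+w)}\right\}.$$
In case (a) this holds for all $u$. In case (b) it holds for $u\le0$, because positive values of $y$ then contribute at most $e^{-u^2/(2\beta^2)}$.

Rescale the outcome so that $\beta^2+w=1$, which changes means only by a constant factor. In these units put $a=\sigma^2>1$ and $b=s^2$, so that $\tau^2=a-b$. On the ranges just given,
$$\varpi(u)/\phi_a(u)\le Ce^{-2du^2}. \tag{S4}$$

**Case (a).** Let $j$ be the largest odd integer not exceeding $\log K/\log\Lambda$. With $h_j$ from Lemma S1(iii), set
$$h^{(K)}=\frac{h_j}{\sqrt K\,\log K}.$$
The conditions of Lemma S4 hold:

- Since $j$ is odd, $\int h_j=\int g_j=0$.
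- Since $\Lambda^j\le K$, we have $|h^{(K)}|/\phi_{\tau^2}\le C(\log K)^{-3/4}$.
- By (S4), $D(h_j)^2\le C\langle g_j,g_j\rangle=C$, so $KD(h^{(K)})^2\le C(\log K)^{-2}$.

Convolution with $\phi_b$ preserves the first moment, so Lemma S1(i) gives
$$\int\theta h^{(K)}d\theta\ge\frac{\Gamma^{j/2}}{C\sqrt K\log K}\ge\frac{K^{-\kappa(a,b)}}{C\log K}.$$
This dominates $K^{-1/2}$, because $\kappa(a,b)<1/2$. As $w\downarrow0$, $\kappa(a,b)\to\kappa$. Taking $w$ small enough proves property 4.

**Case (b).** Put $\lambda=2d/(1+2db)<1/b$. For $t\ge0$, split the following integral at zero, using (S4) on the left and $\varpi\le1$ on the right:
$$\int\frac{\phi_b(u+t)^2\varpi(u)}{\phi_a(u)}du
\le C\int_{\mathbb R}e^{-(u+t)^2/b-2du^2}du+Ce^{-t^2/b}\int_0^\infty e^{-u^2/b+u^2/(2a)}du
\le Ce^{-\lambda t^2}.$$
Define $T>0$ by $(\lambda+\tau^{-2})T^2=\log K$, and set
$$h^{(K)}=\frac{\phi_{\tau^2}(T+2)}{\log K}\left(1_{[-T-1,\,-T]}-1_{[-T-2,\,-T-1)}\right).$$
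Then $\int h^{(K)}=0$ and $|h^{(K)}|\le\phi_{\tau^2}/\log K$. Minkowski's integral inequality gives
$$D(h^{(K)})^2\le\frac{Ce^{-(\lambda+\tau^{-2})T^2}}{(\log K)^2}=\frac{C}{K(\log K)^2}.$$
So Lemma S4 applies. The first moment is
$$\int\theta h^{(K)}d\theta=\frac{\phi_{\tau^2}(T+2)}{\log K}=K^{-\alpha_w+o(1)},$$
where
$$\alpha_w=\frac1{2(1+\lambda\tau^2)}=\frac{1+2db}{2(1+2da)}=\frac12-I^2\left(\frac12-\frac1{a+1}\right)<\frac12.$$
In the original units $1/(a+1)=(\beta^2+w)/(\beta^2+w+\sigma^2)$. Hence $\alpha_w\to\alpha$ as $w\downarrow w_0$, and taking $w$ close enough to $w_0$ proves property 4. □

## S4. Completion of Theorem 1 and proofs of the corollaries

Suppose two admissible models have sample laws at total variation distance less than $1/2$. Any test between them then has error probabilities summing to more than $1/2$. The minimax error is therefore at least half the distance between their target effects.

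First take $\pi\equiv1$ and compare $N(0,\tau^2)$ with $N(\sigma/\sqrt K,\tau^2)$. Both are admissible for large $K$, and the total variation distance between the sample laws is $2\Phi(1/2)-1<1/2$. Hence $r_K\ge r_K^\uparrow\ge\sigma/(2\sqrt K)$. Together with S2, this settles all the rate claims for $\rho^2\ge1/2$.

For $\rho^2<1/2$, let $\pi$ be the indicator of a bounded interval large enough that $\Omega\ge p_0$ under $G_0$, and apply Theorem 2(a). The laws $G_K$ satisfy Assumption 2 because eventually $dG_K/dG_0\le2$. They satisfy Assumption 3 by property 2. Thus $r_K\ge K^{-\kappa-\epsilon}/2$ for every $\epsilon>0$ and all large $K$, which completes Theorem 1.

For Corollary 1, repeat this argument with $\pi=1\{y\ge y_0\}$, where $y_0$ is low enough that $\Omega\ge p_0$, and use Theorem 2(b) with $w_0=0$. The upper bound follows from $r_K^\uparrow\le r_K$.

For Corollary 2, let $\Delta_K$ be the mean of $G_K$, so that $\sqrt K\Delta_K\to\infty$. The first interval contains $\Delta_K$ with probability tending to zero under $G_0$, and hence under $G_K$ by property 3. By the same property, the second interval contains both $0$ and $\Delta_K$ with probability at least $0.9-o(1)$ under $G_0$. □
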